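\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\title[Functional LDP in optimal Sobolev topologies]{Functional Large Deviations for Wide Deep Gaussian Neural Networks in Optimal Sobolev Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F10, 68T07, 46E35, 47H30}
\keywords{Neural networks, large deviations, Sobolev spaces, Lipschitz constant}

\begin{document}

\begin{abstract}
The rescaled output of a wide Gaussian network with Lipschitz activations is known to satisfy a large deviation principle in the uniform topology. We find the optimal range of Sobolev topologies for this principle. If the derivatives of the activations have finite $q$-variation, it holds in $W^{s,p}$ for $s<1+1/\max\{p,q,2\}$, and this bound is sharp for all $p,q\in[1,\infty]$. For ReLU, $\tanh$ and the other usual activations, with Gaussian biases, proportional widths and $p\ge2$, it holds if and only if $s<1+1/p$. We also characterize the Lipschitz activations for which it holds in $W^{1,p}$, $p<\infty$. Although it fails in the Lipschitz norm, we prove that the Lipschitz constant satisfies a large deviation principle, with an explicit rate function for ReLU.
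\end{abstract}

\maketitle

\section{Introduction}

A wide neural network with random weights typically looks like a Gaussian process \cite{Nea,Han}, and large deviation principles (LDPs) measure how unlikely its exceptional realizations are. The topology of an LDP decides which observables it reaches. Many natural ones, such as the Dirichlet energy, the norms of the input--output Jacobian and the Lipschitz constant, involve derivatives.

Macci, Pacchiarotti, Papagiannouli, Torrisi and Trevisan \cite{MPPTT} proved a functional LDP for multi-layer perceptrons (MLPs) with Gaussian weights and arbitrary Lipschitz activations. It is stated in the uniform topology, in which none of these observables is continuous. Here we determine how far the topology can be strengthened.

\subsection{Main results and outline of their proofs}

Consider an MLP of depth $L\ge2$ with Lipschitz activations $\sigma^{(1)},\dots,\sigma^{(L)}$, LeCun weights, centered Gaussian biases of variances $B_\ell\ge0$, and hidden widths with $n_\ell/n\to\beta_\ell\in(0,\infty]$; see Section~\ref{sec:notation} for the definitions. With null biases this is the setting of \cite{MPPTT}. Fix an open cube $Q\subset\R^d$, let $Z_n=f^{(L)}/\sqrt n$ be the rescaled output, and let $I$ be its rate function \eqref{eq:rate} in the uniform topology.

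For $1\le q<\infty$, let $\cV_q$ be the class of Lipschitz functions $\sigma$ whose derivative has a version with
\[
\sup_{k\ge1}\ \sup_{y_0<\dots<y_k}\ \sum_{i=1}^k|\sigma'(y_i)-\sigma'(y_{i-1})|^q<\infty ,
\]
and let $\cV_\infty$ be the class of all Lipschitz functions. These classes increase with $q$. The smallest, $\cV_1$, contains ReLU, leaky ReLU, $\tanh$, the sigmoid, softplus, ELU, GELU and SiLU. We call a network \emph{non-degenerate} if $\sigma^{(1)}$ is the identity, no activation is constant, and $B_\ell>0$ and $\beta_\ell<\infty$ for $1\le\ell\le L-1$. All LDPs below have speed $n$.

\begin{theorem}\label{thm:main}
Let $p,q\in[1,\infty]$ and set
\[
s_*:=1+\frac1{\max\{p,q,2\}}.
\]
\begin{enumerate}
\item[(i)] If all activations belong to $\cV_q$ and $0<s<s_*$, then $(Z_n)$ satisfies the LDP in $C(\overline Q)\cap W^{s,p}(Q)$ with rate function $I$.
\item[(ii)] If the network is non-degenerate and $\sigma^{(L)}$ is not affine, then $(Z_n)$ satisfies no LDP in $W^{s,p}(Q)$ for $s\ge1+1/p$.
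\item[(iii)] There are a network with activations in $\cV_q$ and a cube $Q$ such that $(Z_n)$ satisfies no LDP in $W^{s,p}(Q)$ for $s\ge s_*$.
\end{enumerate}
\end{theorem}

Thus, for a non-degenerate network of any depth with any of the activations listed above, and for $2\le p\le\infty$, the LDP holds in $W^{s,p}$ \emph{if and only if} $s<1+1/p$. The threshold is the same for the analytic function $\tanh$ as for ReLU.

For general Lipschitz activations the critical order is $s=1$, and there we have an exact criterion. Call $\sigma$ \emph{regular at infinity} if the functions $y\mapsto\sigma'(ty)$, $t\ge1$, form a precompact subset of $L^1(-1,1)$. This holds if $\sigma'$ has limits at $\pm\infty$, and it fails for $\sigma=\sin$.

\begin{theorem}\label{thm:first}
If all activations are regular at infinity, then $(Z_n)$ satisfies the LDP in $C(\overline Q)\cap W^{1,p}(Q)$ with rate function $I$, for every $p<\infty$. Conversely, if the network is non-degenerate and $(Z_n)$ satisfies an LDP in $W^{1,1}(Q)$, then $\sigma^{(L)}$ is regular at infinity.
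\end{theorem}

Theorem~\ref{thm:main}(ii) excludes the Lipschitz norm, so the contraction principle does not apply to the Lipschitz constant $\Lip(Z_n)$ on $Q$. It nevertheless satisfies an LDP governed by $I$.

\begin{theorem}\label{thm:lip}
Let the network be non-degenerate, with activations in $\cV_q$ for some $q<\infty$. Then $\Lip(Z_n)$ satisfies the LDP in $[0,\infty)$ with rate function
\[
\cJ(t)=\inf\{I(z):\Lip(z)\ge t\},
\]
which is also given by the finite-dimensional formula \eqref{eq:J}. If $\sigma^{(2)},\dots,\sigma^{(L)}$ are the ReLU, then
\begin{equation}\label{eq:relu}
\cJ(t)=\inf_{r_1,\dots,r_{L-1}>0}\Big\{\sum_{\ell=1}^{L-1}\beta_\ell\Lambda^*(r_\ell)+\frac{d\,t^2}{2r_1\cdots r_{L-1}}\Big\},
\end{equation}
where $\Lambda^*(r)=\sup_{\lambda<1/2}\{\lambda r-\log(\frac12+\frac12(1-2\lambda)^{-1/2})\}$.
\end{theorem}

The proofs have three parts.
\begin{enumerate}
\item[(a)] In Section~\ref{sec:tight} we prove exponential tightness by carrying a norm through the layers. The Gaussian weights respect the Euclidean structure of a layer, while the activation acts on each coordinate. The key is therefore a composition inequality for $\R^m$-valued functions whose constant does not depend on $m$ (Lemma~\ref{lem:comp}).
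\item[(b)] In Section~\ref{sec:sharp} we find the obstructions. The bound $1+1/p$ comes from a single neuron with a pre-activation of order $\sqrt n$. The bound $3/2$ is collective: one layer produces many narrow bumps, and the next computes their Euclidean norm.
\item[(c)] In Section~\ref{sec:lip} we reduce the Lipschitz constant to the Jacobian at a deterministic input, by reflecting $o(n)$ pre-activations.
\end{enumerate}

\subsection{Relation to the literature}

LDPs for finitely many inputs were proved in \cite{MPT} for bounded activations and studied in \cite{Vog} under linear growth. A functional LDP for the covariance process is in \cite{ABH}. The closest work is \cite{MPPTT}, whose LDP is our starting point. The range $s<1$ of Theorem~\ref{thm:main}(i) can be extracted from the H\"older estimates in its appendix, so our contribution concerns $s\ge1$. Later papers treat Bayesian posteriors \cite{PTZ} and convolutional networks \cite{BDL}. We know of no earlier large-width LDP for MLPs in a topology that controls derivatives. Typical fluctuations behave differently: for smooth activations the functional central limit theorem holds in Sobolev spaces of every order \cite{FHMNP}. High-probability bounds on the Lipschitz constants of random ReLU networks are given in \cite{DFGSV}.

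For scalar functions, the role of $1+1/p$ in composition estimates is classical \cite{BM,BK}, and so is the role of $p$-variation \cite{BLS}. Lemma~\ref{lem:comp} is a dimension-free counterpart of these results, and Lemma~\ref{lem:comp1} is in the spirit of \cite{MM}. Averaging over a bias, used in Section~\ref{sec:sharp}, appears in the study of linear regions \cite{HR}. The symmetry behind \eqref{eq:relu} is taken from \cite{HN}.

\subsection{Perspectives}

Two questions remain open. First, for $p<\max\{q,2\}$ the exponent $s_*$ is optimal for the class $\cV_q$, but possibly not for each of its members. For deep ReLU networks and $p<2$, we only locate the threshold between $3/2$ and $1+1/p$. Second, Theorem~\ref{thm:main}(ii), the converse in Theorem~\ref{thm:first} and Theorem~\ref{thm:lip} use the biases. Without them the input set matters: a ReLU network with $d=1$ and null biases is linear on $(1,2)$.

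\section{Notation and basic facts}\label{sec:notation}

\subsection{General notation}

The letters $c,C$ denote positive constants independent of $n$. We write $v^{\otimes2}=vv^\top$, and $e_1,e_2,\dots$ for the canonical basis. We set $\Delta_yz(x)=z(x+y)-z(x)$ and $\Delta_y^2=\Delta_y\Delta_y$; norms of differences are taken over the set where they are defined.

For each activation we fix a bounded Borel version of $\sigma'$. For Lipschitz $u$, the chain rule $\partial_j\sigma(u)=\sigma'(u)\partial_ju$ holds almost everywhere. If $\sigma\in\cV_p$ with $p<\infty$, we take a version of finite $p$-variation. Then
\begin{equation}\label{eq:mu}
|\sigma'(y)-\sigma'(y')|^p\le\mu([y,y']),\qquad y\le y',
\end{equation}
for a finite measure $\mu$: the Stieltjes measure of the supremum of the variation sums over $(-\infty,y]$.

\subsection{Function spaces}

For non-integer $s$, $W^{s,p}$ is the Sobolev--Slobodeckij space, which is a H\"older space if $p=\infty$. We omit the target space from the notation. Besides the usual embeddings, and the density of smooth functions for $p<\infty$, we use two standard facts; see \cite[Sections 2.5.12 and 2.5.13]{Tri} for the characterizations by differences behind them.
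\begin{enumerate}
\item[(F1)] For $0\le r\le1$ and $1\le p\le\infty$, one has $\|\Delta_{he_j}z\|_{L^p}\le Ch^r\|z\|_{W^{r,p}(Q)}$.
\item[(F2)] Let $p<\infty$, $0<s<t<2$, and let $Q'\supset\overline Q$ be an open cube. A bounded subset of $W^{1,p}(Q')$ on which $\max_j\sup_{h>0}h^{-t}\|\Delta^2_{he_j}z\|_{L^p}$ is bounded is precompact in $W^{s,p}(Q)$. Indeed, after multiplication by a cutoff it is bounded in the Besov space $B^t_{p,\infty}(\R^d)$.
\end{enumerate}

\subsection{Neural networks}

Let $n_0=d$ and $n_L=d_{\rm out}$ be fixed, and define
\[
f^{(0)}(x)=x,\qquad f^{(\ell)}(x)=W^{(\ell)}\sigma^{(\ell)}(f^{(\ell-1)}(x))+b^{(\ell)}\in\R^{n_\ell},\quad 1\le\ell\le L.
\]
Activations act componentwise. The variables $W^{(\ell)}_{ij}\sim N(0,1/n_{\ell-1})$ and $b_i^{(\ell)}\sim N(0,B_\ell)$ are independent. Given the previous layers, the components of $f^{(\ell)}$ are i.i.d.\ centered Gaussian processes with covariance
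\begin{equation}\label{eq:cov}
B_\ell+\frac1{n_{\ell-1}}\sum_j\sigma^{(\ell)}(f_j^{(\ell-1)}(x))\,\sigma^{(\ell)}(f_j^{(\ell-1)}(y)).
\end{equation}

\subsection{Large deviations}

By an LDP in a Banach space $\mathsf X$ we mean that $Z_n\in\mathsf X$ almost surely and that the usual bounds hold for measurable sets, with a rate function having compact sub-level sets. The upper bound then gives, for every $A$, a compact set $\sK\subset\mathsf X$ such that
\begin{equation}\label{eq:T}
\PP(\dist(Z_n,\sK)>\eta)\le e^{-An}\quad\text{for every $\eta>0$ and all large $n$.}
\end{equation}

For a finite set $\mathsf F\subset\overline Q$, let $J_\ell(\cdot|K)$ be the Legendre transform of the logarithmic moment generating function of $\sigma^{(\ell+1)}(U)^{\otimes2}$, where $U\sim N(0,K)$ in $\R^{\mathsf F}$. Let $K_1$ be the deterministic matrix \eqref{eq:cov} for $\ell=1$. Given $V_1,\dots,V_{L-1}\succeq0$, put $K_{\ell+1}=B_{\ell+1}\mathbf 1^{\otimes2}+V_\ell$. With $\|v\|_K^2=\inf\{|w|^2:\sqrt Kw=v\}$ and $\infty\cdot0=0$, define
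\begin{equation}\label{eq:rate}
I=\sup_{\mathsf F}I_{\mathsf F},\qquad
I_{\mathsf F}(z)=\inf_{(V_\ell)}\Big\{\sum_{\ell=1}^{L-1}\beta_\ell J_\ell(V_\ell|K_\ell)+\frac12\sum_{i=1}^{d_{\rm out}}\big\|z_i|_{\mathsf F}\big\|^2_{K_L}\Big\}.
\end{equation}

\begin{theorem}[{\cite[Theorem 1.1 and Proposition 4.2]{MPPTT}}]\label{thm:old}
The restrictions $Z_n|_{\mathsf F}$ satisfy the LDP with rate function $I_{\mathsf F}$, and $(Z_n)$ satisfies the LDP in $C(\overline Q)$ with rate function $I$.
\end{theorem}

The proof in \cite{MPPTT} is written for null biases. Biases only translate each covariance matrix by a constant one, so the finite-dimensional argument is unchanged. Exponential tightness in $C(\overline Q)$ is proved again, with biases, in \eqref{eq:W1} below.

By the inverse contraction principle \cite[Theorem 4.2.4]{DZ}, Theorem~\ref{thm:old} yields the LDP, with the same rate function, in any Banach space continuously embedded in $C(\overline Q)$ in which $(Z_n)$ is exponentially tight.

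\section{Exponential tightness}\label{sec:tight}

We first treat the linear part of a layer. Call a seminorm on $\R^m$-valued functions \emph{Hilbertian} if it has the form
\[
S(F)=\Big(\frac1m\sum_{i=1}^m\|TF_i\|^2\Big)^{1/2},
\]
where $T$ is a linear map into a Hilbert space. Call it \emph{$P$-admissible} if it is built from Hilbertian seminorms by taking sums and $L^P$ norms with respect to parameters. The same formula is used for every $m$.

\begin{lemma}\label{lem:gauss}
Let $S$ be $P$-admissible and $n\ge P$. For $1\le\ell<L$,
\[
\EE\big[S(f^{(\ell)})^n\,\big|\,f^{(\ell-1)}\big]^{1/n}\le C\big(S(\sigma^{(\ell)}(f^{(\ell-1)}))+S(1)\big),
\]
with $C$ independent of $S$. The same holds for $\ell=L$ with $Z_n$ in place of $f^{(L)}$.
\end{lemma}

\begin{proof}
By Minkowski's integral inequality we may assume that $S$ is Hilbertian. Conditionally on $f^{(\ell-1)}$, the vectors $Tf_i^{(\ell)}$ are i.i.d.\ centered Gaussians with second moment $S(\sigma^{(\ell)}(f^{(\ell-1)}))^2+B_\ell S(1)^2$.

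If $g$ is a centered Gaussian vector with $\EE\|g\|^2=1$, then $\|g\|^2$ is a convex combination of squared standard normals, so $\EE e^{\|g\|^2/4}\le\sqrt2$. The mean $X$ of $m$ independent copies of $\|g\|^2$ thus satisfies $\PP(X>2+t)\le e^{-mt/4}$. Hence $\|\sqrt X\|_{L^n}\le C(1+\sqrt{n/m})$. Take $m=n_\ell\ge cn$ if $\ell<L$, and $m=d_{\rm out}$ if $\ell=L$.
\end{proof}

On any fixed cube and for $2\le P<\infty$, the norm
\[
\|F\|_{1,P}=\Big\|\Big(\frac1m\sum_{i=1}^m(F_i^2+|\nabla F_i|^2)\Big)^{1/2}\Big\|_{L^P}
\]
is $P$-admissible, and $\|\sigma(F)\|_{1,P}\le C(1+\|F\|_{1,P})$. Iterating Lemma~\ref{lem:gauss} and applying Markov's inequality, we get, for $n\ge P$, $\ell<L$ and $R>0$,
\begin{equation}\label{eq:W1}
\PP(\|f^{(\ell)}\|_{1,P}>R)+\PP(\|Z_n\|_{1,P}>R)\le(C/R)^n .
\end{equation}

Next we treat the activation. Let $E_k$ denote averaging over the dyadic subintervals of $[0,1]$ of length $2^{-k}$. For $v:[0,1]\to\R^m$ set
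\[
\omega_k(v)=\big(E_k|v-E_kv|^2\big)^{1/2},\qquad
\cN_{r,p}(v)=\|v\|_{L^2}+\sum_{k\ge0}2^{rk}\|\omega_k(v)\|_{L^p}.
\]
The increment $w_k=E_{k+1}v-E_kv$ is a step function of mesh $2^{-k-1}$ with $|w_k|\le\omega_k(v)$. For $0<r\le1/p$ this gives
\[
\|\Delta_hw_k\|_{L^p}\le2\min\{1,2^{k+1}h\}^{1/p}\|w_k\|_{L^p}\le4h^r2^{rk}\|\omega_k(v)\|_{L^p}.
\]
Summing over $k$, we obtain for Lipschitz $u$
\begin{equation}\label{eq:second}
\|\Delta_h^2u\|_{L^p}\le h\|\Delta_hu'\|_{L^p}\le4h^{1+r}\cN_{r,p}(u').
\end{equation}

\begin{lemma}[Dimension-free composition inequality]\label{lem:comp}
Let $2\le p<\infty$, $0<r<1/p$ and $\sigma\in\cV_p$. There is $C=C(\sigma,p,r)$ such that, for every $m$ and every Lipschitz $u:[0,1]\to\R^m$,
\[
\cN_{r,p}\big(\sigma(u)'\big)\le C\,\cN_{r,p}(u').
\]
\end{lemma}

\begin{proof}
Put $v=u'$ and let $\mu$ be as in \eqref{eq:mu}. For a closed dyadic interval $D$, let $\langle\cdot\rangle_D$ be the average over $D$, and set
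\[
\mu_i(D)=\mu(u_i(D)),\quad
o_i(D)=\big\langle(v_i-\langle v_i\rangle_D)^2\big\rangle_D,\quad
a(D)^2=\sum_i\mu_i(D)^{2/p}\langle v_i^2\rangle_D .
\]
Let $a_k$ be the function equal to $a(D)$ on each $D$ of length $2^{-k}$. On $D$, the function $\sigma'(u_i)$ oscillates by at most $\mu_i(D)^{1/p}$. Comparing $\sigma'(u_i)v_i$ with the constant $\sigma'(u_i(x_D))\langle v_i\rangle_D$, where $x_D\in D$, we find
\[
\omega_k(\sigma(u)')\le a_k+\sup|\sigma'|\;\omega_k(v).
\]
It is therefore enough to show that $\sum_k2^{rk}\|a_k\|_{L^p}\le C\cN_{r,p}(v)$.

Fix an integer $j\ge1$ and an interval $D$ of length $2^{-k}$. Let $D'$ range over its $2^j$ dyadic subintervals of length $2^{-k-j}$. Call $i$ \emph{good} if $o_i(D)<2^{-j}\langle v_i\rangle_D^2$. If $i$ is good and $u_i(x)=u_i(y)$ with $x<y$ in $D$, then
\[
(y-x)^2\langle v_i\rangle_D^2=\Big(\int_x^y(v_i-\langle v_i\rangle_D)\Big)^2\le(y-x)\,2^{-k}o_i(D),
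\]
so $y-x\le2^{-k-j}$. Hence each value of $u_i$ is taken on at most three intervals $D'$, and
\begin{equation}\label{eq:overlap}
\sum_{D'}\mu_i(D')\le3\mu_i(D)\qquad\text{for good $i$.}
\end{equation}

For every $i$ we have $\langle v_i^2\rangle_{D'}\le2\langle v_i\rangle_D^2+2^{j+1}o_i(D)$. If $i$ is not good, the right side is at most $2^{j+2}o_i(D)$. Since $\mu$ is finite,
\[
a(D')^2\le2\sum_{i\text{ good}}\mu_i(D')^{2/p}\langle v_i\rangle_D^2+C2^j\sum_io_i(D).
\]
As $p\ge2$, the triangle inequality in $\ell^{p/2}$ and \eqref{eq:overlap} give
\begin{align*}
\Big(\sum_{D'}\Big(\sum_{i\text{ good}}\mu_i(D')^{2/p}\langle v_i\rangle_D^2\Big)^{p/2}\Big)^{2/p}
&\le\sum_{i\text{ good}}\langle v_i\rangle_D^2\Big(\sum_{D'}\mu_i(D')\Big)^{2/p}\\
&\le3^{2/p}a(D)^2.
\end{align*}
Summing over $D$, we obtain
\[
\|a_{k+j}\|_{L^p}\le\sqrt2\,(3\cdot2^{-j})^{1/p}\|a_k\|_{L^p}+C2^{j/2}\|\omega_k(v)\|_{L^p}.
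\]
Since $r<1/p$, we can fix $j$ so that $2^{rj}\sqrt2\,(3\cdot2^{-j})^{1/p}\le1/2$. Multiply by $2^{r(k+j)}$, sum over $k\le k_0$, and absorb the first term on the right. For $k<j$ one has $a_k\le C2^{j/2}\|v\|_{L^2}$, so the required bound follows as $k_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
It suffices to prove exponential tightness. If $s<1$, then $W^{1,P}(Q)$ embeds compactly in $C(\overline Q)\cap W^{s,p}(Q)$ for large $P$, and \eqref{eq:W1} applies.

Otherwise $P:=\max\{p,q,2\}$ is finite and all activations lie in $\cV_P$. Choose $r$ with $s-1<r<1/P$, and an open cube $Q'\supset\overline Q$. Identify with $[0,1]$ each segment crossing $Q'$ in direction $e_j$. For $F:Q'\to\R^m$, let $S_j(F)$ be the $L^P$ norm, over these segments, of $m^{-1/2}\cN_{r,P}(\partial_jF)$. This seminorm is $P$-admissible, vanishes on constants, and is finite on $f^{(0)}$. Applying Lemmas~\ref{lem:comp} and~\ref{lem:gauss} in turn, we get
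\[
\PP(S_j(Z_n)>R)\le(C/R)^n .
\]
By \eqref{eq:second} and $p\le P$, we have $\|\Delta^2_{he_j}Z_n\|_{L^p}\le Ch^{1+r}S_j(Z_n)$. For $P'>\max\{P,d\}$, the set
\[
\{z:\|z\|_{1,P'}\le R,\ \max_jS_j(z)\le R\}
\]
of functions on $Q'$ is therefore precompact in $C(\overline Q)\cap W^{s,p}(Q)$, by (F2) and Morrey's embedding. Its complement has probability at most $(C/R)^n$.
\end{proof}

For Theorem~\ref{thm:first} we need a qualitative version of Lemma~\ref{lem:comp}. Identify $Q$ with the unit cube, let $E_k^j$ be $E_k$ acting on the $j$-th variable, and define the Hilbertian seminorms
\[
M_k(F)^2=\frac1m\sum_{i=1}^m\sum_{j=1}^d\|\partial_jF_i-E_k^j\partial_jF_i\|_{L^2(Q)}^2 .
\]

\begin{lemma}\label{lem:comp1}
Let $\sigma$ be regular at infinity. There is $C$ such that, for all $k$ and $\eta>0$, one can find $k'$ with
\[
M_{k'}(\sigma(F))^2\le C\|F\|_{1,2}\,M_k(F)+\eta\,(1+\|F\|_{1,2}^2)
\]
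for every $m$ and every Lipschitz $F:Q\to\R^m$.
\end{lemma}

\begin{proof}
We may assume $m=d=1$; the general case follows by summing over components and segments and using the Cauchy--Schwarz inequality. Write $u=F$, $v=u'$ and $T=1+\|u\|_{L^2}+\|v\|_{L^2}$, so that $|u|\le T$. Given $\eps>0$, precompactness provides a decomposition $\sigma'(T\,\cdot)=\varphi+\rho$ on $[-1,1]$ with
\[
|\varphi|+|\rho|\le C,\qquad\Lip(\varphi)\le C_\eps,\qquad\int_{-1}^1\rho^2\le\eps,
\]
where the constants do not depend on $T$. The function $u/T$ oscillates by at most $2^{-k'/2}$ on intervals of length $2^{-k'}$. Hence, for $k'\ge k$,
\[
\|(1-E_{k'})(\varphi(u/T)v)\|_{L^2}\le CM_k(u)+C_\eps2^{-k'/2}\|v\|_{L^2}.
\]
By a change of variable, $|\int_D\rho(u/T)^2v|\le T\eps$ for every interval $D$. Writing $v^2=v(v-E_kv)+vE_kv$, we get
\[
\int_0^1\rho(u/T)^2v^2\le C\|v\|_{L^2}M_k(u)+2^kT\eps\|v\|_{L^2}.
\]
Since $M_k(u)\le\|v\|_{L^2}$, the claim follows by taking $\eps$ small and then $k'$ large.
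\end{proof}

\begin{proof}[Proof of the direct part of Theorem~\ref{thm:first}]
We claim that for all $\eps,A>0$ there is $k$ such that $\PP(M_k(f^{(\ell)})>\eps)\le e^{-An}$ for all $n\ge2$, with $Z_n$ in place of $f^{(L)}$. This is trivial for $\ell=0$.

For the inductive step, \eqref{eq:W1} and Lemma~\ref{lem:gauss} provide $R$, independent of $k'$, such that each of the inequalities
\[
\|f^{(\ell-1)}\|_{1,2}\le R,\qquad M_{k'}(f^{(\ell)})\le R\,M_{k'}(\sigma^{(\ell)}(f^{(\ell-1)}))
\]
fails with probability at most $e^{-(A+2)n}$. Given $\eta>0$, choose $k$ so that $M_k(f^{(\ell-1)})\le\eta$ fails with at most the same probability, and take $k'$ from Lemma~\ref{lem:comp1}. When the three inequalities hold, $M_{k'}(f^{(\ell)})^2\le\eta R^2(CR+1+R^2)$. A small $\eta$ gives the claim.

Now choose $k_i$ with $\PP(M_{k_i}(Z_n)>1/i)\le e^{-(A+i)n}$ for $i\ge1$, and let $P>\max\{p,d,2\}$. For $R$ and $n$ large, $Z_n$ belongs to
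\[
\{z:\|z\|_{1,P}\le R,\ M_{k_i}(z)\le1/i\text{ for all }i\}
\]
with probability at least $1-2e^{-An}$. This set is precompact in $C(\overline Q)$. Each map $z\mapsto E^j_k\partial_jz$ is a difference quotient, hence continuous from $C(\overline Q)$ to $L^2$. So the gradients of its elements are totally bounded in $L^2$. Being bounded in $L^P$, they are precompact in $L^p$. This proves exponential tightness.
\end{proof}

\section{Optimality}\label{sec:sharp}

In this section $\sigma=\sigma^{(L)}$, $\partial=\partial_1$ and $\Delta_h=\Delta_{he_1}$. We fix an open cube $Q_0$ with $\overline{Q_0}\subset Q$. The first step is to isolate one neuron.

\begin{lemma}\label{lem:neuron}
Let the network be non-degenerate, and assume that $(Z_n)$ satisfies an LDP in $\mathsf X=W^{s,p}(Q)$. Then there are $M$ and a compact set $\sK$ of scalar functions in $\mathsf X$ with the following property. For every $\eta>0$ and all large $n$, there is a Lipschitz function $u:Q\to\R$ such that:
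\begin{enumerate}
\item[(a)] $\sup|u|+\|\partial u\|_{L^4}\le M\sqrt n$;
\item[(b)] $\int_{Q_0}|\Delta_hu|\ge h\sqrt n/M$ for $0<h\le1/M$;
\item[(c)] $Y_b:=\sigma(u+b)/\sqrt n$ satisfies $\dist(Y_b,\sK)\le\eta$ for all $|b|\le(M+2)\sqrt n$ outside a set of Lebesgue measure at most $e^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f_1^{(L-1)}=u+\mathbf b$, where the bias $\mathbf b$ is independent of $u$. We show that $u$ has the three properties with positive probability.

Fix $y$ and $y'=y+te_1$ in $Q_0$, with $t>0$. By the law of large numbers, applied layer by layer in \eqref{eq:cov}, the conditional variance of $u(y')-u(y)$ converges in probability to a constant. This constant is positive, by induction on the layers. Indeed, let $(U,U')$ be the limiting Gaussian pair of a hidden layer. If $U'-U$ has positive variance, then $(U,U')$ has a positive density because of the bias, and the next activation is not constant. It follows that
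\[
\PP(u(y')-u(y)\ge\sqrt n)\ge e^{-C_0n}.
\]
Use \eqref{eq:W1} with $P=\max\{4,2d\}$, the bound $n_{L-1}\le Cn$ and the Gaussian tail of $\mathbf b$. They show that $\|u\|_{W^{1,P}}\le C\sqrt n$ outside an event of probability $e^{-(C_0+1)n}$. When both inequalities hold, $u/\sqrt n$ is bounded in $C^{1/2}$. So $u(x')-u(x)\ge\sqrt n/2$ for $x,x'$ in fixed neighborhoods of $y,y'$. Integrating $\Delta_hu$ along segments parallel to $[y,y']$ gives (b) for large $M$, and (a) holds as well.

Let $Z_n'$ be the output after the sign of $W^{(L)}_{11}$ is changed. It has the law of $Z_n$, and the first component of $Z_n-Z_n'$ is $2W^{(L)}_{11}Y_{\mathbf b}$. The event $1\le2W_{11}^{(L)}\le2$ is independent of $Y_{\mathbf b}$ and has probability at least $e^{-Cn}$. Moreover, the functions $(z-z')/\tau$ form a compact set when $z,z'$ range over a compact set and $\tau\in[1,2]$. Hence $Y_{\mathbf b}$ also satisfies \eqref{eq:T}.

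The density of $\mathbf b$ is at least $e^{-C_1n}$ on the interval in (c). Take $A=C_0+C_1+2$ in \eqref{eq:T}. By Fubini's theorem and Markov's inequality, (c) fails with probability at most $e^{-(C_0+1)n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By the contraction principle, it suffices to exclude an LDP for $s=1+1/p$. Assume that it holds.

If $\sigma'(\cdot+\delta)=\lambda\sigma'$ a.e., comparing the $L^\infty$ norms gives $|\lambda|=1$, so $2\delta$ is a period of $\sigma'$. Since $\sigma'$ is not a.e.\ constant, its periods form a discrete group. Thus there is $\delta_0>0$ such that $\sigma'(\cdot+\delta)$ and $\sigma'$ are linearly independent for $0<|\delta|\le\delta_0$. By compactness, there are $R,c>0$ with
\begin{equation}\label{eq:indep}
\int_{-R}^R|a\sigma'(y+\delta)-a'\sigma'(y)|\,dy\ge c|a|
\quad\text{for $a,a'\in\R$ and $\tfrac{\delta_0}2\le|\delta|\le\delta_0$.}
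\end{equation}

Take $u$ from Lemma~\ref{lem:neuron}; the constants below do not depend on $\eta$. Put $h_0=2M|Q_0|\delta_0/\sqrt n$. By (a) and (b), $\|\Delta_{h_0}u\|_{L^2(Q_0)}\le C$ and $\int_{Q_0}|\Delta_{h_0}u|\ge2|Q_0|\delta_0$. Hence $G=\{x\in Q_0:|\Delta_{h_0}u(x)|\ge\delta_0\}$ has measure at least $c$. For $x\in G$, the Lipschitz function $h\mapsto|\Delta_hu(x)|$ crosses $[\delta_0/2,\delta_0]$, so
\[
\int_0^{h_0}|\partial u(x+he_1)|\,1_{\{\delta_0/2\le|\Delta_hu(x)|\le\delta_0\}}\,dh\ge\delta_0/2 .
\]
With $y=u(x)+b$ we have
\[
\sqrt n\,\Delta_h\partial Y_b(x)=\sigma'(y+\Delta_hu(x))\,\partial u(x+he_1)-\sigma'(y)\,\partial u(x).
\]
Let $H_b=\{x\in Q_0:|u(x)+b|\le R\}$. Since $\sqrt n\,h_0$ is constant, \eqref{eq:indep} yields
\begin{equation}\label{eq:lower}
\frac1{h_0}\int_0^{h_0}\int_\R\int_{H_b}|\Delta_h\partial Y_b|\,dx\,db\,dh\ge c>0 .
\end{equation}

We now bound the left side from above. For large $n$, $H_b$ is empty unless $|b|\le(M+2)\sqrt n$. The exceptional values of $b$ in (c) contribute $O(e^{-n})$, because $\|\partial Y_b\|_{L^1}\le C$. For the other values write $Y_b=z_{j(b)}+\rho_b$, where $z_1,\dots,z_N$ is a fixed $\eta$-net of $\sK$ and $\|\rho_b\|_{W^{s,p}}\le2\eta$. The functions $z_j$ contribute at most
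\[
2R\sum_{j=1}^N\sup_{h\le h_0}\|\Delta_h\partial z_j\|_{L^1(Q_0)},
\]
which tends to zero as $n\to\infty$. By (F1), $\|\Delta_h\partial\rho_b\|_{L^p}\le C\eta h^{1/p}$. Since $\int|H_b|\,db=2R|Q_0|$, H\"older's inequality in $(x,b)$ bounds the contribution of the $\rho_b$ by $C\eta(\sqrt n\,h_0)^{1/p}\le C\eta$. For small $\eta$ and large $n$, this contradicts \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of the converse part of Theorem~\ref{thm:first}]
Apply Lemma~\ref{lem:neuron} with $\mathsf X=W^{1,1}(Q)$, and let $\eps>0$. Translations are equicontinuous on compact subsets of $L^1$, and the $\partial Y_b$ are bounded in $L^4$. So we can choose $\eta$ and $h_0\le\min\{\eps,1/M\}$, independent of $n$, such that $\|\Delta_h\partial Y_b\|_{L^2(Q_0)}\le\eps$ for $h\le h_0$ and all non-exceptional $b$ in (c).

Put $v=u/\sqrt n$ and $\varphi_n(y)=\sigma'(\sqrt n\,y)$. Abbreviate $a=\partial v(x+he_1)$, $a'=\partial v(x)$ and $\delta=\Delta_hv(x)$. Integrating over $b$ and substituting $y=v(x)+b/\sqrt n$, we get for large $n$
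\[
\int_{Q_0}\int_{-2}^2|a\varphi_n(y+\delta)-a'\varphi_n(y)|^2\,dy\,dx\le C\eps^2,\qquad h\le h_0 .
\]
Let $\psi_n=\zeta\varphi_n$, where $\zeta$ is smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The same bound holds for $\psi_n$, with $y$ ranging over $\R$, because the cutoff adds at most $C\int_{Q_0}a^2\delta^2\le Ch^2$. By Plancherel's identity and $|ae^{i\xi\delta}-a'|\ge|a\sin(\xi\delta)|$,
\[
\int_\R|\widehat\psi_n(\xi)|^2\,\Theta(\xi)\,d\xi\le C\eps^2,\qquad
\Theta(\xi):=\frac1{h_0}\int_0^{h_0}\int_{Q_0}a^2\sin^2(\xi\delta)\,dx\,dh .
\]
Now $a=d\delta/dh$, and $|\int_0^t\sin^2(\xi y)\,dy|\ge|t|/2-1/(4|\xi|)$. The Cauchy--Schwarz inequality and (b) therefore give
\[
(|Q_0|\,\Theta(\xi))^{1/2}\ge\frac1{h_0}\int_{Q_0}\int_0^{h_0}|a|\sin^2(\xi\delta)\,dh\,dx\ge\frac1{2M}-\frac{|Q_0|}{4|\xi|h_0}.
\]
It follows that $\int_{|\xi|\ge M|Q_0|/h_0}|\widehat\psi_n|^2\le C\eps^2$ for all large $n$, with $C$ independent of $\eps$. The $\psi_n$ are uniformly bounded and supported in $[-2,2]$, so they are precompact in $L^2$. Finally, each $\sigma'(t\,\cdot)$ with $t\ge1$ equals $\varphi_n(\lambda\,\cdot)$ for some $n$ and some $\lambda\in[1/2,1]$. Hence $\sigma$ is regular at infinity.
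\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
We take $d_{\rm out}=1$ and $\sigma^{(1)}$ equal to the identity. It suffices to treat $s=s_*$, and we distinguish which number attains $\max\{p,q,2\}$.

\textbf{Case 1: the maximum is $p$.} Apply (ii) to a $\tanh$ network.

\textbf{Case 2: the maximum is $q>p$.} If $q=\infty$, apply Theorem~\ref{thm:first} to $\sigma=\sin$. If $q<\infty$, let
\[
w(y)=\sum_{k\ge0}2^{-k/q}\cos(2^ky),\qquad\sigma'=\zeta w,
\]
where $\zeta$ is smooth, compactly supported and equal to $1$ on $[-4\pi,4\pi]$. Then $\sigma'$ is $1/q$-H\"older with compact support, so $\sigma\in\cV_q$. For $h=\pi2^{-k}$, the Fourier coefficient at frequency $2^k$ shows that $\|\Delta_hw\|_{L^1(-\pi,\pi)}\ge ch^{1/q}$. For a function in $W^{1/q,p}(-4\pi,4\pi)$ this norm is $o(h^{1/q})$, by (F1) and density. Hence $\sigma(t\,\cdot)\notin W^{s_*,p}(-1,1)$ for $t>4\pi$. Take $L=2$, $Q=(-1,1)$ and null biases. With positive probability $Z_n-Z_n'\notin W^{s_*,p}(Q)$, where $Z_n'$ is as in the proof of Lemma~\ref{lem:neuron}. So $Z_n$ does not belong to this space almost surely.

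\textbf{Case 3: the maximum is $2>p$.} Take $Q=(0,1)^2$, $L=3$, $n_1=n_2=n$, null biases, and
\[
\sigma^{(2)}(y)=\sigma^{(3)}(y)=\sigma(y)=\max\{0,1-|y-1|\},
\]
which lies in $\cV_1$. Fix an integer $m\ge2$ and let $n\ge m^3$. Select disjoint groups of $\lceil n/m^3\rceil$ rows of $W^{(1)}$, indexed by $j=1,\dots,m-1$. Consider the event that:
\begin{itemize}
\item each row of group $j$ is within $1/8$ of $(12m,-12j)$ in both entries;
\item both entries of every other row are negative;
\item all entries of $W^{(3)}$ are at least $n^{-1/2}$.
\end{itemize}
There are at most $2n/m^2$ selected rows, and each meets its constraint with probability at least $e^{-Cm^2}$. So the event has probability at least $e^{-C_0n}$, with $C_0$ \emph{independent of $m$}.

Let $h=1/(4m)$ and
\[
H=\{x:\tfrac12<x_2<1,\ |12(mx_1-jx_2)-1|\le\tfrac14\text{ for some }1\le j\le m-1\}.
\]
Then $|H|\ge1/96$, and $x\pm he_1\in Q$ for $x\in H$. Let $x\in H$ have index $j$. On our event, the pre-activations of group $j$ at $x$ lie in $[1/2,3/2]$. Hence the conditional variance of $f^{(2)}_i(x)$ lies in $[m^{-3}/4,1]$.

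At $x\pm he_1$, the quantity $12(mx_1-jx_2)$ is shifted by $\pm3$. Replacing $j$ by another index shifts it by at least $6$. So no pre-activation of the first layer lies in $(0,2)$ there, and $Z_n(x\pm he_1)=0$. Therefore
\[
\|\Delta_h^2Z_n\|_{L^1}\ge2\int_HZ_n\ge\frac2n\sum_{i=1}^n\int_H\sigma(f_i^{(2)}).
\]
Given $W^{(1)}$ and $W^{(3)}$, the last integrals are i.i.d., lie in $[0,1]$, and have mean at least $cm^{-3/2}$. By Chebyshev's inequality, for all large $n$,
\begin{equation}\label{eq:bumps}
\PP\big(\|\Delta_h^2Z_n\|_{L^1}\ge c_0h^{3/2}\big)\ge\tfrac12e^{-C_0n},
\end{equation}
with $c_0>0$ independent of $m$.

Suppose that an LDP holds in $W^{3/2,p}(Q)$, and take $\sK$ from \eqref{eq:T} with $A=C_0+1$. By (F1), $\|\Delta_h^2z\|_{L^1}\le Ch^{3/2}\|z\|_{W^{3/2,p}}$. By density of smooth functions, the left side is $o(h^{3/2})$ uniformly on $\sK$. For $\eta$ small and $m$ large, it is thus less than $c_0h^{3/2}$ whenever $\dist(z,\sK)\le\eta$. This contradicts \eqref{eq:bumps}.
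\end{proof}

\section{Large deviations of the Lipschitz constant}\label{sec:lip}

We work under the assumptions of Theorem~\ref{thm:lip}. For $1\le\ell<L$, $\sigma=\sigma^{(\ell+1)}$, $U\in\R^2$ and $h>0$, set
\[
\phi^h_\ell(U)=\Big(\sigma(U_1),\frac{\sigma(U_1+hU_2)-\sigma(U_1)}h\Big),\qquad
\phi^0_\ell(U)=\big(\sigma(U_1),\sigma'(U_1)U_2\big).
\]
For $h\ge0$, let $\Lambda^h_\ell(\cdot|K)$ be the logarithmic moment generating function of $\phi^h_\ell(U)^{\otimes2}$ with $U\sim N(0,K)$, and let $J_\ell^h(\cdot|K)$ be its Legendre transform. For $x\in\overline Q$, a unit vector $\theta$ and $2\times2$ matrices $V_\ell\succeq0$, put
\[
K_1=B_1e_1^{\otimes2}+\frac1d\begin{pmatrix}|x|^2&x\cdot\theta\\x\cdot\theta&1\end{pmatrix},\qquad K_{\ell+1}=B_{\ell+1}e_1^{\otimes2}+V_\ell .
\]
With the convention $0/0=0$, define
\begin{equation}\label{eq:J}
\cJ^h_{x,\theta}(t)=\inf_{(V_\ell)}\Big\{\sum_{\ell=1}^{L-1}\beta_\ell J^h_\ell(V_\ell|K_\ell)+\frac{t^2}{2(K_L)_{22}}\Big\},\qquad
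\cJ=\inf_{x,\theta}\cJ^0_{x,\theta}.
\end{equation}
In this section \eqref{eq:J} is the definition of $\cJ$. The map $\phi_\ell^0$ is in general not Lipschitz, so \cite[Lemma 4.1]{MPPTT} does not apply to it. The following substitute is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:step}
Let $K^n\to K$, with $K^n\succeq B_\ell e_1^{\otimes2}$.
\begin{enumerate}
\item The mean of $n_\ell$ independent copies of $\phi^0_\ell(U)^{\otimes2}$, $U\sim N(0,K^n)$, satisfies the LDP with rate function $\beta_\ell J^0_\ell(\cdot|K)$.
\item If $h_n\downarrow0$, then for every $V$ there are $V^n\to V$ such that $\limsup_nJ_\ell^{h_n}(V^n|K^n)\le J^0_\ell(V|K)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
We define derivatives at every input by the chain rule. In particular,
\[
DZ_n(x)=n^{-1/2}W^{(L)}D_{L-1}W^{(L-1)}\cdots D_1W^{(1)},
\]
where $D_\ell$ is diagonal with entries $(\sigma^{(\ell+1)})'(f_i^{(\ell)}(x))$. Since $Q$ is convex, $\Lip(Z_n)$ is the essential supremum of $\|DZ_n\|_{\rm op}$.

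\textbf{Step 0: continuity of $\cJ$.} Choose each $V_\ell$ in \eqref{eq:J} to be the mean of $\phi^0_\ell(U)^{\otimes2}$. Then the sum vanishes. Moreover $(K_L)_{22}>0$, because the biases are non-degenerate and the activations are not constant. Thus $\cJ^0_{x,\theta}$ and $\cJ$ are $O(t^2)$. They are also concave and non-decreasing as functions of $t^2$, and hence continuous.

\textbf{Step 1: a deterministic input.} Let $(x_n,\theta_n)\to(x,\theta)$, and let $X_n=e_1\cdot DZ_n(x_n)\theta_n$. Given the previous layers, the pairs $(f^{(\ell)}_i(x_n),\partial_{\theta_n}f_i^{(\ell)}(x_n))$ are i.i.d.\ centered Gaussians. Their covariance matrices form a Markov chain in $\ell$. One step of the chain consists in taking the mean in Lemma~\ref{lem:step}(1) and adding $B_{\ell+1}e_1^{\otimes2}$.

For bounded continuous $g:\R\to\R$, let $G_{n,\ell}(K)$ be $-\frac1n\log$ of the expectation of $e^{-ng(X_n)}$ when the chain starts from $K$ at layer $\ell$. If $K^n\to K$, Laplace's method gives
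\[
G_{n,L}(K^n)\to G_L(K):=\inf_t\{g(t)+t^2/(2K_{22})\}.
\]
Convergence along all converging sequences implies that the limit is continuous and that the convergence is locally uniform. The functions $G_{n,\ell}$ are uniformly bounded. So Lemma~\ref{lem:step}(1) and Varadhan's lemma give, by backward induction,
\[
G_{n,\ell}(K^n)\to G_\ell(K):=\inf_V\{\beta_\ell J^0_\ell(V|K)+G_{\ell+1}(B_{\ell+1}e_1^{\otimes2}+V)\}.
\]
For $\ell=1$ this reads
\begin{equation}\label{eq:laplace}
-\frac1n\log\EE e^{-ng(X_n)}\longrightarrow\inf_t\{g(t)+\cJ^0_{x,\theta}(t)\}.
\end{equation}

Take $g\ge0$ equal to zero on $[t,\infty)$ and large on $(-\infty,t-\eps]$. For any unit vector $e$, the variable $e\cdot DZ_n(x_n)\theta_n$ has the law of $X_n$. The operator norm is computed, up to a factor $1-\eps$, on finite nets of vectors $e$ and $\theta$. By compactness of $\overline Q$ and Step 0, we conclude that
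\begin{equation}\label{eq:point}
\limsup_n\frac1n\log\sup_{x\in\overline Q}\PP(\|DZ_n(x)\|_{\rm op}\ge t)\le-\cJ(t),\qquad t>0 .
\end{equation}

\textbf{Step 2: the upper bound.} Fix $A>0$. Let $\Omega$ be the event that
\[
\|W^{(1)}\|_{\rm op}\le R\sqrt n,\qquad\|W^{(\ell)}\|_{\rm op}\le R\ \ (\ell\ge2),\qquad|b^{(\ell)}|\le R\sqrt n\ \ (\ell<L).
\]
By the standard tail bound for Gaussian matrices, $\PP(\Omega^c)\le e^{-An}$ if $R$ is large. On $\Omega$ we have $\Lip(Z_n)\le C_R$, and all hidden pre-activations are $C_R\sqrt n$-Lipschitz.

Fix $\eps>0$. By \eqref{eq:mu} there is a finite set $\Sigma\subset\R$ such that the derivative of each activation oscillates by at most $\eps$ on each component of $\R\setminus\Sigma$. Put $\delta=n^{-2}$ and $k_n=\lceil n/\sqrt{\log n}\rceil$. Take an $n^{-3}$-net of $Q$ with $O(n^{3d})$ points, and fix a point $x_0$ of the net.

Call a hidden neuron \emph{critical} if its pre-activation at $x_0$ is within $\delta$ of $\Sigma$. The biases have bounded densities. Conditioning layer by layer, $k$ given neurons are therefore all critical with probability at most $(C\delta)^k$. Hence, for large $n$, the probability that some point of the net has at least $k_n$ critical neurons is at most $2^{Cn}(C\delta)^{k_n}\le e^{-An}$.

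For a set $\mathcal A$ of hidden neurons, define a map $T_{\mathcal A}$ on the weights and hidden biases as follows. The weights are unchanged. The pre-activation at $x_0$ of each critical neuron in $\mathcal A$ is reflected about the nearest point of $\Sigma$. All other hidden pre-activations at $x_0$ are unchanged, and the biases are adjusted to achieve this.

For fixed weights, the map from the biases to the pre-activations at $x_0$ is a composition of shears. So $T_{\mathcal A}$ preserves Lebesgue measure. On $\Omega$ it moves the bias vectors by at most $C_R\sqrt n\,\delta$, and thus changes the logarithm of the Gaussian density by at most $C_Rn\delta$. For large $n$ and every event $E$, it follows that
\begin{equation}\label{eq:reflect}
\PP(\Omega\cap T_{\mathcal A}^{-1}E)\le2\,\PP(E).
\end{equation}

Suppose that $\Omega$ occurs and $\Lip(Z_n)\ge t$. Almost surely, no hidden pre-activation lies in $\Sigma$ at the points of the net, and the same is true at almost every input. So there is such an input $x$ with $\|DZ_n(x)\|_{\rm op}\ge t-\eps$. Let $x_0$ be the nearest point of the net. Let $\mathcal A$ be the set of neurons whose pre-activations at $x$ and $x_0$ lie in different components of $\R\setminus\Sigma$. They are all critical, because $C_R\sqrt n\,n^{-3}<\delta$.

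After applying $T_{\mathcal A}$, each pre-activation at $x_0$ lies in the component that contained the original pre-activation at $x$. So the transformed network satisfies $\|DZ_n(x_0)\|_{\rm op}\ge t-C_R\eps$. There are $e^{o(n)}$ pairs $(x_0,\mathcal A)$ with $|\mathcal A|<k_n$. By \eqref{eq:reflect},
\[
\PP(\Lip(Z_n)\ge t)\le2e^{-An}+e^{o(n)}\sup_{x_0}\PP(\|DZ_n(x_0)\|_{\rm op}\ge t-C_R\eps).
\]
Apply \eqref{eq:point}, let $\eps\to0$ and then $A\to\infty$. This gives
\begin{equation}\label{eq:up}
\limsup_n\frac1n\log\PP(\Lip(Z_n)\ge t)\le-\cJ(t).
\end{equation}

\textbf{Step 3: the lower bound.} Let $x,x+h\theta\in\overline Q$ with $h>0$. Write the rate function $I_{\{x,x+h\theta\}}$ in terms of the value at $x$ and the difference quotient. By Theorem~\ref{thm:old} and the contraction principle,
\[
\inf\{I(z):z_1(x+h\theta)-z_1(x)=ht\}=\cJ^h_{x,\theta}(t).
\]
Given $x\in\overline Q$ and $\theta$, choose $x_n\to x$ and $h_n\downarrow0$ with $x_n,x_n+h_n\theta\in Q$. Apply Lemma~\ref{lem:step}(2) successively for $\ell=1,\dots,L-1$ to any competitor of finite cost in \eqref{eq:J}. It gives $\limsup_n\cJ^{h_n}_{x_n,\theta}(t)\le\cJ^0_{x,\theta}(t)$ for $t>0$. Since $\cJ$ is continuous, we obtain $\inf\{I(z):\Lip(z)>t\}\le\cJ(t)$ for $t\ge0$.

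The set $\{\Lip>t\}$ is open in $C(\overline Q)$. Theorem~\ref{thm:old} thus yields
\[
\liminf_n\frac1n\log\PP(\Lip(Z_n)>t)\ge-\inf\{I(z):\Lip(z)>t\}\ge-\cJ(t).
\]

\textbf{Step 4: conclusion.} By \eqref{eq:up}, both inequalities in the last display are equalities. By continuity, $\cJ(t)=\inf\{I(z):\Lip(z)\ge t\}$ as well. Since $\Lip(Z_n)\le C_R$ on $\Omega$, the function $\cJ$ is unbounded. Being concave in $t^2$, it is strictly increasing on $[0,\infty)$. The tail asymptotics then give the exponential rate $\cJ(t)$ for every interval $(t,t')$, and the LDP follows.

Finally, consider the ReLU. The law of $(U_1,U_2)$ is symmetric and $U_1\ne0$ almost surely, so $1_{\{U_1>0\}}$ is a fair Bernoulli variable independent of $|U_2|$. Hence $X_n$ has the law of $N\sqrt{R_1\cdots R_{L-1}/(dn)}$, where $N$ is standard normal and all factors are independent. Here $R_\ell$ is the mean of $n_\ell$ independent products of a fair Bernoulli variable and a squared standard normal. By Cram\'er's theorem and the contraction principle, $X_n$ satisfies the LDP with the continuous rate function in \eqref{eq:relu}. By \eqref{eq:laplace}, this function equals $\cJ^0_{x,\theta}$ for all $x$ and $\theta$.
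\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app}

(1) Write $U=(U_1,\tau_nN)$, where $\tau_n^2=K^n_{22}$ and $N$ is standard normal, taken independent of $U_1$ if $\tau_n=0$. The covariance matrices $\Gamma_n$ of $(U_1,N)$ are bounded. They satisfy $\det\Gamma_n\ge B_\ell$, because $K^n\succeq B_\ell e_1^{\otimes2}$. It is enough to argue along subsequences, so assume that $\Gamma_n\to\Gamma$.

Let $\widetilde V_n$ be the mean of $n_\ell$ independent copies of $(\sigma(U_1),\sigma'(U_1)N)^{\otimes2}$. This matrix is bounded by $C(1+U_1^2+N^2)$. If the covariance is $\Gamma$, then $\widetilde V_n$ satisfies an LDP by Cram\'er's theorem \cite[Corollary 6.1.6]{DZ}.

For each $\rho<\infty$, the two likelihood ratios between $N(0,\Gamma_n)$ and $N(0,\Gamma)$ have $L^\rho$ norms tending to $1$. By H\"older's inequality, the corresponding product measures satisfy $\PP_{\Gamma_n}(E)\le e^{o(n)}\PP_\Gamma(E)^{1-1/\rho}$ for all $E$, and the same with their roles exchanged. So the same LDP holds with covariance $\Gamma_n$.

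The mean in the statement is $\operatorname{diag}(1,\tau_n)\widetilde V_n\operatorname{diag}(1,\tau_n)$. Since $(\widetilde V_n)$ is exponentially tight, replacing $\tau_n$ by its limit gives an exponentially equivalent sequence. The rate function is therefore the one for the constant sequence $K^n=K$. By Cram\'er's theorem, this is $\beta_\ell J^0_\ell(\cdot|K)$.

(2) The argument is one half of the epi-continuity of the Legendre transform \cite[Theorem 11.34]{RW}, a tool also used in \cite{MPPTT}. Couple the Gaussian vectors through the square roots of their covariances. The function $\sigma'$ has at most countably many discontinuities and $U_1$ has a density. Hence $\phi^{h_n}_\ell(U^n)\to\phi^0_\ell(U)$ almost surely. By Fatou's lemma,
\[
\liminf_n\Lambda_\ell^{h_n}(\lambda_n|K^n)\ge\Lambda^0_\ell(\lambda|K)\qquad\text{whenever }\lambda_n\to\lambda .
\]
Assume that $j:=J^0_\ell(V|K)$ is finite, and fix $\eps>0$. By the minimax theorem,
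\[
\min_{|V'-V|\le\eps}J^{h_n}_\ell(V'|K^n)=\sup_\lambda g_n(\lambda),\qquad
g_n(\lambda):=\operatorname{tr}(\lambda V)-\eps|\lambda|-\Lambda_\ell^{h_n}(\lambda|K^n).
\]
Each $g_n$ is concave with $g_n(0)=0$, and $\limsup_ng_n(\lambda_n)\le j-\eps|\lambda|$ if $\lambda_n\to\lambda$. For large $n$, it follows that $g_n\le j+\eps$ on the ball of radius $(j+1)/\eps$, and that $g_n<0$ on its boundary. By concavity, $g_n<0$ outside the ball too. So the minimum is at most $j+\eps$ for large $n$, and a diagonal choice gives $V^n$. \qed

\begin{thebibliography}{MPPTT26}

\bibitem[ABH25]{ABH} L. Andreis, F. Bassetti and C. Hirsch, \emph{LDP for the covariance process in fully connected Gaussian neural networks}, arXiv preprint (2025).

\bibitem[BDL26]{BDL} F. Bassetti, V. De Palma and L. Ladelli, \emph{Large deviation principles for convolutional Bayesian neural networks}, arXiv:2603.06023.

\bibitem[BK95]{BK} G. Bourdaud and M. E. D. Kateb, \emph{Fonctions qui op\`erent sur les espaces de Besov}, Math. Ann. 303 (1995).

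\bibitem[BLS06]{BLS} G. Bourdaud, M. Lanza de Cristoforis and W. Sickel, \emph{Superposition operators and functions of bounded $p$-variation}, Rev. Mat. Iberoam. 22 (2006).

\bibitem[BM91]{BM} G. Bourdaud and Y. Meyer, \emph{Fonctions qui op\`erent sur les espaces de Sobolev}, J. Funct. Anal. 97 (1991).

\bibitem[Dir+25]{DFGSV} S. Dirksen, P. Finke, P. Geuchen, D. St\"oger and F. Voigtlaender, \emph{Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks}, arXiv:2506.19695.

\bibitem[DZ98]{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem[Fav+25]{FHMNP} S. Favaro, B. Hanin, D. Marinucci, I. Nourdin and G. Peccati, \emph{Quantitative CLTs in deep neural networks}, Probab. Theory Related Fields 191 (2025).

\bibitem[Han23]{Han} B. Hanin, \emph{Random neural networks in the infinite width limit as Gaussian processes}, Ann. Appl. Probab. 33 (2023).

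\bibitem[HN20]{HN} B. Hanin and M. Nica, \emph{Products of many large random matrices and gradients in deep neural networks}, Comm. Math. Phys. 376 (2020).

\bibitem[HR19]{HR} B. Hanin and D. Rolnick, \emph{Complexity of linear regions in deep networks}, Proceedings of ICML, 2019.

\bibitem[Mac+26]{MPPTT} C. Macci, B. Pacchiarotti, K. Papagiannouli, G. L. Torrisi and D. Trevisan, \emph{Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations}, arXiv:2601.18276.

\bibitem[MM79]{MM} M. Marcus and V. J. Mizel, \emph{Every superposition operator mapping one Sobolev space into another is continuous}, J. Funct. Anal. 33 (1979).

\bibitem[MPT24]{MPT} C. Macci, B. Pacchiarotti and G. L. Torrisi, \emph{Large and moderate deviations for Gaussian neural networks}, arXiv preprint (2024).

\bibitem[Nea96]{Nea} R. M. Neal, \emph{Priors for infinite networks}, in Bayesian Learning for Neural Networks, Springer, 1996.

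\bibitem[PTZ26]{PTZ} K. Papagiannouli, D. Trevisan and G. P. Zito, \emph{Beyond NNGP: large deviations and feature learning in Bayesian neural networks}, arXiv:2602.22925.

\bibitem[RW98]{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem[Tri83]{Tri} H. Triebel, \emph{Theory of Function Spaces}, Birkh\"auser, 1983.

\bibitem[Vog24]{Vog} Q. Vogel, \emph{Large deviations of Gaussian neural networks with ReLU activation}, arXiv:2405.16958.

\end{thebibliography}

\end{document}
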